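\documentclass[11pt, a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm, hyperref}

\DeclareMathOperator{\re}{Re}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\iprod}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Polynomial Stability by Lyapunov Functionals]{Polynomial Stability of Two Coupled Systems in 1D by Lyapunov Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give elementary proofs of Paunonen's well-posedness and decay results for a wave--heat system and a wave equation with a damped acoustic boundary condition, both on bounded intervals and with positive $C^1$ wave coefficients. The energies of classical solutions decay as $o(t^{-4})$ and $o(t^{-1})$, respectively. Each rate follows from one Lyapunov functional, without resolvent estimates or Tauberian theorems.
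\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to derive the polynomial energy decay of two coupled systems by integration by parts. The first is the wave--heat system
\begin{subequations}
\label{eq:WH}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi, \qquad -1<\xi<0,\\
w_t(\xi,t)&=w_{\xi\xi}(\xi,t), \qquad 0<\xi<1,\\
v_\xi(-1,t)&=0, \qquad w(1,t)=0,\\
v_t(0,t)&=w(0,t), \qquad T(0)v_\xi(0,t)=w_\xi(0,t),
\end{align}
\end{subequations}
and the second is a wave equation with an acoustic boundary condition,
\begin{subequations}
\label{eq:ABC}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi, \qquad 0<\xi<1,\\
m\delta_{tt}(t)&=-d\delta_t(t)-k\delta(t)-\beta v_t(1,t),\label{eq:ABCode}\\
v_\xi(1,t)&=\delta_t(t), \qquad v_t(0,t)=0.
\end{align}
\end{subequations}
Throughout, $\rho$ and $T$ are strictly positive and continuously differentiable on the closed interval occupied by the wave, and $m,d,k,\beta>0$. The main results of Paunonen~\cite[Prop.~3.1 \& 4.1]{Pau19b} state that both systems are well-posed and that the energy $E_{tot}$ of a classical solution is $o(t^{-4})$ for~\eqref{eq:WH} and $o(t^{-1})$ for~\eqref{eq:ABC}. We prove both results under the same assumptions. The rates are obtained from the somewhat stronger properties
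\[
\int_0^\infty(1+t)^3E_{tot}(t)\,dt<\infty
\qquad\mbox{and}\qquad
\int_0^\infty E_{tot}(t)\,dt<\infty,
\]
respectively.

For constant coefficients the rate $t^{-4}$ goes back to Zhang and Zuazua \cite{ZhaZua04}, who treated a variant of~\eqref{eq:WH} by Riesz basis methods. Batty, Paunonen and Seifert~\cite{BatPau16} gave a simpler argument for~\eqref{eq:WH} with $\rho=T=1$, by estimating an explicit formula for the resolvent and applying the Borichev--Tomilov theorem~\cite{BorTom10}. They also showed that the rate is optimal in that case. The proof in~\cite{Pau19b} for variable coefficients combines regularity of the two component systems, exponential stability of a boundary damped string, a transfer function estimate, an abstract resolvent bound quoted from~\cite{Pau19}, and the theorem in~\cite{BorTom10}. The later framework of Nicaise, Paunonen and Seifert~\cite{NicPau24,PauSei24} dispenses with regularity but keeps the other steps. Resolvent criteria are also the basis of the recent work~\cite{Hey26} on rough heat coefficients. Time-domain arguments have been used for wave--heat systems in several dimensions~\cite{RauZha05,ZhaZua07,Duy07}, where they give slower rates under geometric conditions.

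We use none of these results, and we do not reprove the abstract theorem of~\cite{Pau19}. Our only outside input is basic semigroup theory, namely the Lumer--Phillips theorem for the existence of solutions. The proof for~\eqref{eq:WH} has three steps.
\begin{itemize}
\item[1.] A multiplier controls the wave energy by $w(0,t)$ and $w_\xi(0,t)$.
\item[2.] These two values are bounded by the dissipation of the solution and of its time derivative. The flux $w_\xi(0,t)$ is estimated on a layer of arbitrary width $1/r\leq 1$.
\item[3.] We let $r$ grow linearly in time. The resulting inequality says that an explicit functional decreases at a rate comparable to $(1+t)^3E_{tot}(t)$.
\end{itemize}

The individual tools are classical. The multiplier is of the usual type~\cite{Kom94}, with an exponential weight as in~\cite{CorAnd07}, and the flux estimate is a Gagliardo--Nirenberg inequality. Higher order energies are a standard route to polynomial decay~\cite{AlaCan02}, and functionals with time-dependent weights appear for instance in~\cite{Mat77,Her07}. What we have not found in the literature is the combination in steps 2 and 3, which reaches the exponent $4$ in the time domain. For~\eqref{eq:ABC} no time weight is needed, and our argument is a one-dimensional version of the energy method used for acoustic boundary conditions in~\cite{RivQin03,AbbNic15}.

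Section~\ref{sec:Prelim} contains two lemmas shared by both models. System~\eqref{eq:WH} is treated in Section~\ref{sec:WH} and system~\eqref{eq:ABC} in Section~\ref{sec:ABC}.

All spaces are complex, and $\norm{\cdot}$ applied to a function of $\xi$ is the $L^2$-norm. Primes and dots denote derivatives in $\xi$ and $t$. The domain $D(A)$ of an operator carries the graph norm $\norm{z}_A^2=\norm{z}_X^2+\norm{Az}_X^2$. We abbreviate $C^j([0,\infty);Y)$ to $C^j(Y)$, and $C^0(Y)$ to $C(Y)$.

\section{The Wave Part and Semigroup Preliminaries}
\label{sec:Prelim}

On an interval $(a,b)$ we consider solutions of $\rho v_{tt}=(Tv_\xi)_\xi$ in the class
\[
\mathcal V(a,b)=C(H^2(a,b))\cap C^1(H^1(a,b))\cap C^2(L^2(a,b)).
\]
The velocity $p=v_t$ and the stress $q=Tv_\xi$ of such a solution satisfy
\begin{equation}
\label{eq:pq}
\rho p_t=q_\xi,\qquad q_t=Tp_\xi,\qquad p,q\in C(H^1(a,b))\cap C^1(L^2(a,b)).
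\end{equation}
Conversely, assume~\eqref{eq:pq} and let $v_0\in H^2(a,b)$ satisfy $Tv_0'=q(\cdot,0)$. Then $v(\cdot,t)=v_0+\int_0^tp(\cdot,s)\,ds$ satisfies $v_t=p$ and $Tv_\xi=q$, so it is a solution of the wave equation in $\mathcal V(a,b)$. We may therefore work with $p$ and $q$. We write
\[
e=\rho\abs{p}^2+T^{-1}\abs{q}^2.
\]

\begin{lemma}
\label{lem:mult}
There is a constant $C_0\geq1$, depending only on $\rho$ and $T$, such that for every solution of~\eqref{eq:pq} there is a real $C^1$-function $\Phi$ on $[0,\infty)$ satisfying
\[
\abs{\Phi}\leq C_0\int_a^be\,d\xi
\qquad\mbox{and}\qquad
\dot\Phi+\int_a^be\,d\xi\leq C_0\bigl(\abs{p(b,t)}^2+\abs{q(b,t)}^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $K$ be an upper bound for $\abs{\rho'}/\rho$ and $\abs{T'}/T$, and let $g(\xi)=\exp((K+1)(\xi-a))$. Then $(g\rho)'\geq\rho$ and $(g/T)'\geq1/T$. Define
\[
\Phi(t)=2\re\int_a^b\frac{g\rho}{T}\,p\,\overline q\,d\xi.
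\]
The first estimate follows from $2\abs{pq}\leq(T/\rho)^{1/2}e$. By~\eqref{eq:pq},
\begin{align*}
\dot\Phi&=\int_a^b g\rho\,(\abs p^2)_\xi+\frac gT\,(\abs q^2)_\xi\,d\xi\\
&=\bigl[ge\bigr]_a^b-\int_a^b(g\rho)'\abs p^2+(g/T)'\abs q^2\,d\xi
\leq g(b)e(b,t)-\int_a^be\,d\xi.\qedhere
\end{align*}
\end{proof}

We use the Lumer--Phillips theorem in the following form~\cite[Cor.~II.3.20]{EngNag00}. If an operator $A$ on a Hilbert space $X$ is dissipative, meaning that $\re\iprod{Az}{z}_X\leq0$ on $D(A)$, and $\lambda-A$ is surjective for some $\lambda>0$, then $A$ is densely defined and generates a contraction semigroup $S(t)$. For $z_0\in D(A)$ the orbit $z(t)=S(t)z_0$ is then the unique solution of $\dot z=Az$, $z(0)=z_0$, in $C(D(A))\cap C^1(X)$. If $z_0\in D(A^2)$, then $\dot z(t)=S(t)Az_0$ is a solution in the same class.

\begin{lemma}
\label{lem:sg}
A dissipative operator $A$ with a bounded inverse on a Hilbert space $X$ generates a contraction semigroup $S(t)$. If for some $j,C\geq0$ the estimate
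\begin{equation}
\label{eq:int}
\int_0^\infty(1+t)^j\norm{S(t)z_0}_X^2\,dt\leq C\norm{z_0}_A^2
\end{equation}
holds for all $z_0\in D(A^2)$, then for all $z_0\in D(A)$ we have both~\eqref{eq:int} and $\norm{S(t)z_0}_X^2=o(t^{-j-1})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The operator $\lambda-A=-A(I-\lambda A^{-1})$ is surjective for small $\lambda>0$, so $A$ is a generator. Since $D(A^2)=A^{-1}D(A)$ is dense in $D(A)=A^{-1}X$ for the graph norm, Fatou's lemma extends~\eqref{eq:int} to $D(A)$. Finally, the norm of an orbit is non-increasing, and hence
\[
t^{j+1}\norm{S(2t)z_0}_X^2\leq\int_t^{2t}s^j\norm{S(s)z_0}_X^2\,ds\to0,\qquad t\to\infty.\qedhere
\]
\end{proof}

\section{The Wave--Heat System}
\label{sec:WH}

As the state of~\eqref{eq:WH} we take $z=(p,q,w)$ in $X=L^2(-1,0)^2\times L^2(0,1)$, with the norm $\norm z_X^2=\int_{-1}^0e\,d\xi+\norm w^2$. The system becomes $\dot z=Az$, where
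\[
A(p,q,w)=(q'/\rho,\;Tp',\;w'')
\]
and $D(A)$ consists of those $(p,q,w)\in H^1(-1,0)^2\times H^2(0,1)$ for which
\[
q(-1)=0,\qquad w(1)=0,\qquad p(0)=w(0),\qquad q(0)=w'(0).
\]
The operator is dissipative, since for $z\in D(A)$
\begin{equation}
\label{eq:WHdiss}
\re\iprod{Az}{z}_X=\re\bigl[q\overline p\bigr]_{-1}^0+\re\bigl[w'\overline w\bigr]_0^1-\norm{w'}^2=-\norm{w'}^2.
\end{equation}
For $(f_1,f_2,f_3)\in X$ the equation $Az=(f_1,f_2,f_3)$ has a unique solution in $D(A)$, given successively by
\begin{align*}
q(\xi)&=\int_{-1}^\xi\rho f_1, & w'(\xi)&=q(0)+\int_0^\xi f_3,\\
w(\xi)&=-\int_\xi^1w', & p(\xi)&=w(0)-\int_\xi^0f_2/T.
\end{align*}
Thus $A$ has a bounded inverse, and its graph norm is equivalent to the norm of $H^1\times H^1\times H^2$.

The heat flux at the interface will be estimated with the next lemma.

\begin{lemma}
\label{lem:trace}
If $f\in H^2(0,1)$ and $r\geq1$, then
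\[
\abs{f(0)}^2\leq8r\norm f^2+r^{-3}\norm{f''}^2.
\]
\end{lemma}

\begin{proof}
The polynomial $\phi(\xi)=\xi(1-r\xi)^2$ satisfies $\phi(0)=\phi(1/r)=\phi'(1/r)=0$ and $\phi'(0)=1$, so $f(0)=\int_0^{1/r}(\phi f''-\phi''f)\,d\xi$. The claim follows from the Cauchy--Schwarz inequality, because $\int_0^{1/r}(\phi'')^2=4r$ and $\int_0^{1/r}\phi^2=r^{-3}/105$.
\end{proof}

The following proposition contains~\cite[Prop.~3.1]{Pau19b}.

\begin{proposition}
\label{prp:WH}
Let $\rho,T\in C^1[-1,0]$ be strictly positive. Suppose that the initial data
\[
v(\cdot,0)\in H^2(-1,0),\qquad v_t(\cdot,0)\in H^1(-1,0),\qquad w(\cdot,0)\in H^2(0,1)
\]
satisfy the boundary conditions in~\eqref{eq:WH}. Then~\eqref{eq:WH} has a unique solution with $v\in\mathcal V(-1,0)$ and $w\in C(H^2(0,1))\cap C^1(L^2(0,1))$. Its energy
\[
E_{tot}(t)=\frac12\int_{-1}^0\rho\abs{v_t}^2+T\abs{v_\xi}^2\,d\xi+\frac12\int_0^1\abs w^2\,d\xi
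\]
satisfies $\int_0^\infty(1+t)^3E_{tot}(t)\,dt<\infty$ and $E_{tot}(t)=o(t^{-4})$ as $t\to\infty$.
\end{proposition}

\begin{proof}
The assumptions on the data mean that $z_0=(v_t,Tv_\xi,w)|_{t=0}\in D(A)$. By Section~\ref{sec:Prelim}, solutions in the stated class correspond exactly to solutions of $\dot z=Az$ in $C(D(A))\cap C^1(X)$. Existence and uniqueness thus follow from Lemma~\ref{lem:sg}. By the same lemma it remains to prove~\eqref{eq:int} with $j=3$ for $z_0\in D(A^2)$.

For such $z_0$, let $E(t)=\norm{z(t)}_X^2=2E_{tot}(t)$ and $F(t)=\norm{\dot z(t)}_X^2$. Applying~\eqref{eq:WHdiss} to $z$ and to $\dot z$ gives
\[
\dot E=-2\norm{w_\xi}^2,\qquad\dot F=-2\norm{w_{t\xi}}^2.
\]
Since $w(1,t)=0$, both $\abs{w(0,t)}$ and $\norm w$ are at most $\norm{w_\xi}$. Since $w_{\xi\xi}=w_t\in H^2(0,1)$, Lemma~\ref{lem:trace} applies to $f=w_\xi$, with $f''=w_{t\xi}$. Lemma~\ref{lem:mult} and the coupling conditions therefore show that for all $t\geq0$ and $r\geq1$
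\begin{equation}
\label{eq:key}
\begin{aligned}
\dot\Phi+E&\leq C_0\bigl(\abs{w(0,t)}^2+\abs{w_\xi(0,t)}^2\bigr)+\norm w^2\\
&\leq10C_0r\norm{w_\xi}^2+C_0r^{-3}\norm{w_{t\xi}}^2
\leq-M\bigl(r\dot E+r^{-3}\dot F\bigr),
\end{aligned}
\end{equation}
where $M=5C_0$. Now choose $r=1+\varepsilon t$ with $\varepsilon=1/(14M)$, and define
\[
L=Mr^4E+r^3\Phi+MF.
\]
We have $\abs\Phi\leq ME$ and $r\geq1$. Hence $L\geq0$, and by~\eqref{eq:key}
\begin{align*}
\dot L&=r^3\bigl(\dot\Phi+Mr\dot E+Mr^{-3}\dot F\bigr)+4\varepsilon Mr^3E+3\varepsilon r^2\Phi\\
&\leq-(1-7\varepsilon M)r^3E=-\tfrac12r^3E.
\end{align*}
Integration yields
\[
\int_0^\infty(1+\varepsilon t)^3E(t)\,dt\leq2L(0)\leq4M\bigl(E(0)+F(0)\bigr)=4M\norm{z_0}_A^2.
\]
Since $1+t\leq(1+\varepsilon t)/\varepsilon$, this proves~\eqref{eq:int} with $j=3$.
\end{proof}

\begin{remark}
The exponent can be read off from~\eqref{eq:key}. Multiplication by $r^3$ makes the coefficient of $\dot F$ constant, so no decay of $F$ is needed. The coefficient of $\dot E$ becomes $r^4$, and its derivative is absorbed by $r^3E$ when $\dot r$ is a small constant.
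\end{remark}

\section{The Acoustic Boundary Condition}
\label{sec:ABC}

For~\eqref{eq:ABC} we use the state $z=(p,q,\delta,\eta)$, where $\eta=\delta_t$, in the space $X=L^2(0,1)^2\times\C^2$ with the norm
\[
\norm z_X^2=\int_0^1e\,d\xi+\gamma\bigl(k\abs\delta^2+m\abs\eta^2\bigr),\qquad\gamma=T(1)/\beta.
\]
The system operator is
\[
A(p,q,\delta,\eta)=\bigl(q'/\rho,\;Tp',\;\eta,\;-(d\eta+k\delta+\beta p(1))/m\bigr),
\]
defined on those $z\in H^1(0,1)^2\times\C^2$ for which $p(0)=0$ and $q(1)=T(1)\eta$. For $z\in D(A)$ we have
\begin{equation}
\label{eq:ABCdiss}
\re\iprod{Az}{z}_X=\re\bigl(q(1)\overline{p(1)}\bigr)-\gamma d\abs\eta^2-\gamma\beta\re\bigl(p(1)\overline\eta\bigr)=-\gamma d\abs\eta^2.
\end{equation}
The unique solution of $Az=(f_1,f_2,f_3,f_4)\in X$ is
\begin{equation}
\label{eq:ABCinv}
\begin{aligned}
\eta&=f_3, &\qquad q(\xi)&=T(1)\eta-\int_\xi^1\rho f_1,\\
p(\xi)&=\int_0^\xi f_2/T, &\qquad \delta&=-(mf_4+d\eta+\beta p(1))/k.
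\end{aligned}
\end{equation}
So $A$ is dissipative and has a bounded inverse, and its graph norm is equivalent to the norm of $H^1(0,1)^2\times\C^2$.

The next proposition contains~\cite[Prop.~4.1]{Pau19b}, where the condition $\beta>0$ is implicit in the choice of the norm. We keep the energy used there. It differs from $\frac12\norm z_X^2$ only by a factor $1/m$ in the oscillator terms, so the two quantities are comparable.

\begin{proposition}
\label{prp:ABC}
Let $\rho,T\in C^1[0,1]$ be strictly positive and let $m,d,k,\beta>0$. Suppose that the initial data
\[
v(\cdot,0)\in H^2(0,1),\qquad v_t(\cdot,0)\in H^1(0,1),\qquad\delta(0),\delta_t(0)\in\C
\]
satisfy $v_t(0,0)=0$ and $v_\xi(1,0)=\delta_t(0)$. Then~\eqref{eq:ABC} has a unique solution with $v\in\mathcal V(0,1)$ and $\delta\in C^2(\C)$. Its energy
\[
E_{tot}(t)=\frac12\int_0^1\rho\abs{v_t}^2+T\abs{v_\xi}^2\,d\xi+\frac{T(1)}{2\beta m}\bigl(k\abs\delta^2+m\abs{\delta_t}^2\bigr)
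\]
satisfies $\int_0^\infty E_{tot}(t)\,dt<\infty$ and $E_{tot}(t)=o(t^{-1})$ as $t\to\infty$.
\end{proposition}

\begin{proof}
The initial state $z_0$ belongs to $D(A)$, and existence and uniqueness follow as in Proposition~\ref{prp:WH}. By Lemma~\ref{lem:sg} it suffices to prove~\eqref{eq:int} with $j=0$ for $z_0\in D(A^2)$.

For such $z_0$ the functions $A^{-1}z$, $z$ and $\dot z$ are orbits starting in $D(A)$. Their last components are $\delta$, $\delta_t$ and $\delta_{tt}$, where for $A^{-1}z$ we use~\eqref{eq:ABCinv}. By~\eqref{eq:ABCdiss}, the function $G=\norm{A^{-1}z}_X^2+\norm z_X^2+\norm{\dot z}_X^2$ therefore satisfies
\[
\dot G=-2\gamma d\bigl(\abs\delta^2+\abs{\delta_t}^2+\abs{\delta_{tt}}^2\bigr).
\]
We have $q(1,t)=T(1)\delta_t$, and by~\eqref{eq:ABCode} the value $p(1,t)$ is a fixed linear combination of $\delta$, $\delta_t$ and $\delta_{tt}$. Hence Lemma~\ref{lem:mult} gives a constant $M\geq C_0$, independent of $z_0$, such that
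\[
\dot\Phi+\norm z_X^2\leq C_0\bigl(\abs{p(1,t)}^2+\abs{q(1,t)}^2\bigr)+\gamma\bigl(k\abs\delta^2+m\abs{\delta_t}^2\bigr)\leq-M\dot G.
\]
Since $\abs\Phi\leq MG$, the functional $L=\Phi+MG$ is nonnegative. It satisfies $\dot L\leq-\norm z_X^2$, and thus
\[
\int_0^\infty\norm{z(t)}_X^2\,dt\leq L(0)\leq2MG(0)\leq2M\bigl(1+\norm{A^{-1}}^2\bigr)\norm{z_0}_A^2.\qedhere
\]
\end{proof}

\end{document}
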